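# Controllability Index of Kronecker Product Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound is established on the controllability index of the Kronecker product of two networks. If the factors have $n_1,n_2$ nodes and input densities $\theta_1,\theta_2$, defined through a quantitative form of the PBH test, then the index is at most $n_1+n_2+\max\{0,1-\theta_1-\theta_2\}\,n_1n_2$. No assumption is made on eigenvalues or Jordan structure. Directed cycles attain the bound for all coprime sizes and all positive numbers of driven nodes with $\theta_1+\theta_2\le1$. For controllable factors with at most $n$ nodes, indices 2 and 2 give a composite index of at most $2n$, whereas indices 2 and 3 can give order $n^2$. For two factors of index at most a fixed $\kappa\ge3$, the worst case is $(1-2/\kappa)n^2+O(n)$. With three or more factors, the analogous bound fails in general, but it holds for controllable products with distinct eigenvalues.

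## 1 Introduction

The Kalman and PBH tests decide whether a linear system can be steered to every state [1]. How quickly this can be done is measured by the controllability index $\nu$. In discrete time, $\nu$ is the number of steps needed to reach every state. In continuous time, the worst-case $L^2$ norm of the input needed to reach a unit state in time $\tau$ has order $\tau^{-(\nu-1/2)}$ as $\tau\to0$ [2].

For Kronecker product networks, the qualitative question has been studied through the factor networks. Diagonalizable products were treated in [3]. In [4], Hao, Wang, Duan and Chen obtained a necessary and sufficient condition that allows Jordan blocks and coinciding products of eigenvalues. Structural conditions were given in [5], tensor forms of the Kalman test in [6], and conditions for Laplacian dynamics in [7].

This paper asks how far the criterion of [4] can be strengthened to a guarantee on the index. To the author's knowledge, the only available bound is the one valid for all systems: $\nu$ exceeds neither the degree of the minimal polynomial nor the state dimension minus the input rank plus one [8]. For two $n$-node factors with half of their nodes driven, this gives $3n^2/4+1$ in the worst case.

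The closest related results come from combinatorics. By the theorem of Fine and Wilf [9], sequences of periods $n_1$ and $n_2$ coincide if they agree at $n_1+n_2-\gcd(n_1,n_2)$ consecutive positions. Kneser's theorem on sumsets was extended to coordinatewise products of subspaces by Mirandola and Zémor [10], and to algebras with finitely many subalgebras in [11]. As shown below, [10] yields an index bound when the composite network has distinct eigenvalues. The general setting of [4] is treated here by a different argument.

Four results are obtained.

1. For two arbitrary factors, the index is bounded in terms of their sizes and input densities. The bound is linear in the sizes once the densities sum to at least one.
2. Directed cycles of any coprime lengths attain the bound when the densities sum to at most one.
3. Small factor indices are not inherited. Two controllable factors of index 2 give at most a linear index, but factors of indices 2 and 3 can give a quadratic one. For a common index bound $\kappa\ge3$, the leading constant is determined.
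4. For three or more factors, a counterexample disproves the natural extension of the bound. The extension is proved for controllable products with distinct eigenvalues.

Section 2 collects preliminaries, and Section 3 describes the model. Two factors are treated in Section 4 and more factors in Section 5. Section 6 concludes the paper.

## 2 Notations and Preliminaries

### 2.1 Notations

Vectors are columns unless stated otherwise, $e_j$ is a standard basis vector, and $\mathbf 1$ is the all-one vector. The column space of $B$ is $\operatorname{im}B$, and $x_+=\max\{x,0\}$. The rank of a rational matrix is taken over $\mathbb C(z)$, and $O(z^a)$ is meant entrywise as $z\to\infty$. A *directed cycle* of length $n$ has node set $\mathbb Z_n$ and an adjacency matrix mapping $e_j$ to $e_{j+1}$.

### 2.2 Controllability Index and Input Density

For $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times m}$, let $R_0=\{0\}$ and
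$$R_T=\operatorname{im}[B,\ AB,\ \dots,\ A^{T-1}B].$$

**Definition 1.** The *index* $\nu(A,B)$ is the least $T\ge0$ with $R_{T+1}=R_T$.

For a controllable pair this is the controllability index, namely the least $T$ with $R_T=\mathbb C^n$.

**Definition 2.** The *input density* of $(A,B)$ is
$$\theta(A,B)=\min_L\frac{\dim(L+\operatorname{im}B)-\dim L}{n-\dim L},$$
where $L$ ranges over the $A$-invariant subspaces other than $\mathbb C^n$.

Thus $\theta$ is the smallest directly driven fraction of any quotient system. If $A$ has distinct eigenvalues, with left eigenvectors $v_1,\dots,v_n$ written as rows, then
$$\theta(A,B)=\min_{J\neq\emptyset}\frac{\operatorname{rank}\{v_jB:j\in J\}}{|J|}.\tag{1}$$
The PBH test asks only that each $v_jB$ be nonzero. If $m\le n$ and any $m$ of these rows are independent, then (1) gives $\theta=m/n$.

### 2.3 Useful Lemmas

**Lemma 1.** *A pair is controllable if and only if $\theta>0$. In that case, $\theta\ge1/\nu$.*

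**Proof:** If the pair is uncontrollable, $L=R_\nu$ gives $\theta=0$. Otherwise, each quotient $\mathbb C^n/L$ is spanned by the images of $(L+\operatorname{im}B)/L$ under $I,A,\dots,A^{\nu-1}$. Its dimension is therefore at most $\nu$ times that of $(L+\operatorname{im}B)/L$. ∎

On a directed cycle, a *gap* is the number of steps from a driven node to the next driven node. If only one node is driven, the gap is the length of the cycle.

**Lemma 2.** *Let the columns of $B$ be the basis vectors of the driven nodes.*

1. *A disjoint union of directed cycles is controllable if and only if each cycle has a driven node. Its index is then the largest gap.*
2. *A directed cycle of length $n$ with $m$ driven nodes has $\theta=m/n$.*

**Proof:** The space $R_T$ is spanned by the basis vectors of the nodes fewer than $T$ steps downstream of a driven node. This proves part 1.

For part 2, $L=\{0\}$ gives $\theta\le m/n$. Let $L$ be invariant of codimension $c\ge1$. Every $e_j$ is a cyclic vector, so $e_j,\dots,e_{j+c-1}$ form a basis modulo $L$. By averaging over $j$, one such window contains at least $cm/n$ driven nodes. Hence $\theta\ge m/n$. ∎

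Let $K_\varepsilon$ be the $\varepsilon\times(\varepsilon+1)$ matrix with $z$ on the diagonal, $-1$ on the superdiagonal and zeros elsewhere.

**Lemma 3** (Kronecker canonical form [12, Ch. XII]). *Let $P(z)$ be an $a\times b$ complex pencil of rank $r$. There are constant nonsingular matrices $U,V$ such that $UP(z)V$ is the direct sum of $b-r$ blocks $K_{\varepsilon_j}$, $a-r$ blocks $K_{\eta_j}^\top$, and a possibly empty square pencil with nonzero determinant.*

The integers $\varepsilon_j,\eta_j\ge0$ are the *right* and *left minimal indices*. Since $K_\varepsilon(1,z,\dots,z^\varepsilon)^\top=0$, the pencil has polynomial right null vectors of degrees $\varepsilon_j$ whose leading coefficients are linearly independent.

The next lemma is a form of the classical relation between poles, zeros and minimal indices [13]. A short proof is included.

**Lemma 4.** *Let $Z$ be $q\times q$. Suppose that $Y(z)=H(zI-Z)^{-1}G$ has rank $\rho\ge1$ and is $O(z^{-\nu})$. Then*
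$$P(z)=\begin{bmatrix}zI-Z&G\\H&0\end{bmatrix}\tag{2}$$
*has rank $q+\rho$, and its minimal indices satisfy*
$$\rho\nu+\sum_j\varepsilon_j+\sum_j\eta_j\le q.$$

**Proof:** With $\Phi=(zI-Z)^{-1}$,
$$P=\begin{bmatrix}I&0\\H\Phi&I\end{bmatrix}
\begin{bmatrix}zI-Z&0\\0&-Y\end{bmatrix}
\begin{bmatrix}I&\Phi G\\0&I\end{bmatrix}.$$
Thus the rank is $r=q+\rho$. Up to sign, a nonzero $r\times r$ minor of the middle matrix is $\det(zI-Z)$ times a $\rho\times\rho$ minor of $Y$. The outer matrices are $O(1)$. By the Cauchy–Binet formula, every $r\times r$ minor of $P$, and hence of $UPV$, has degree at most $q-\rho\nu$.

On the other hand, $K_\varepsilon$ has $z^\varepsilon$ as a maximal minor. So $UPV$ has a nonzero $r\times r$ minor of degree at least $\sum\varepsilon_j+\sum\eta_j$. ∎

## 3 Model Formulation

Consider two factor networks $(A_i,B_i)$, where $A_i$ is the $n_i\times n_i$ adjacency matrix of a weighted digraph and $B_i$ is $n_i\times m_i$. As in [4], weights of either sign and self-loops are allowed, and the composite network is
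$$\dot x=Ax+Bu,\qquad A=A_1\otimes A_2,\quad B=B_1\otimes B_2.\tag{3}$$
Write $\nu=\nu(A,B)$, $\nu_i=\nu(A_i,B_i)$ and $\theta_i=\theta(A_i,B_i)$. If (3) is controllable, so are both factors [4, Corollary 1].

The upper bounds below hold for arbitrary complex matrices. All examples are real networks in which each input acts on a single node.

## 4 Main Results

The upper bound is proved first. It is then shown to be attained, and finally the dependence on the factor indices is examined.

### 4.1 Both factor networks are arbitrary

A direction that is reached late gives a transfer matrix vanishing to high order at infinity. By Lemma 4, this order is limited when the minimal indices are large. The following lemma shows that high input densities force them to be large.

Suppose that $A_1$ and $A_2$ are nonsingular. Fix a nonzero $X\in\mathbb C^{n_1\times n_2}$ and set
$$F_t=(A_1^\top)^tXA_2^t,\qquad t\ge0.$$
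This sequence is the orbit of $X$ under a linear map, so it satisfies a linear recurrence. It therefore has a controllable and observable realization [1]
$$F_t=H_0Z^tG_0,\qquad Z\in\mathbb C^{q\times q}.$$
Put $G=G_0B_2$ and $H=B_1^\top H_0$. Let $\rho$ be the rank of
$$Y(z)=H(zI-Z)^{-1}G=\sum_{t\ge0}B_1^\top F_tB_2\,z^{-t-1},\tag{4}$$
and assume that $\rho\ge1$.

**Lemma 5.** *One has $q\le n_1n_2$, and the minimal indices of the pencil (2) satisfy*
$$\sum_j\varepsilon_j\ge\theta_2q-\rho n_1,\qquad \sum_j\eta_j\ge\theta_1q-\rho n_2.$$

**Proof:** For $d\ge0$, define
$$M_d=\sum_{t<d}Z^t\operatorname{im}G_0,\qquad L_d=\{v\in\mathbb C^{n_2}:Z^dG_0v\in M_d\}.$$
Then $L_d\subseteq L_{d+1}$, and the codimension of $L_d$ is $c_d=\dim M_{d+1}-\dim M_d$.

*Step 1: $L_d$ is $A_2$-invariant.* A vector $v_d$ lies in $L_d$ exactly when $\sum_{t=0}^dZ^tG_0v_t=0$ for some $v_0,\dots,v_{d-1}$. By observability of $(H_0,Z)$, this equation is equivalent to
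$$\sum_{t=0}^dF_{s+t}v_t=0\quad\text{for all }s\ge0.\tag{5}$$
Since $F_{s+t}A_2=(A_1^\top)^{-1}F_{s+t+1}$, relation (5) persists when each $v_t$ is replaced by $A_2v_t$.

*Step 2: $L_{n_1}=\mathbb C^{n_2}$.* Let $\sum_{t=0}^{n_1}a_tz^t$, with $a_{n_1}=1$, be the characteristic polynomial of $A_1$. Given $v$, put $v_t=a_tA_2^{n_1-t}v$. Then $v_{n_1}=v$, and
$$\sum_{t=0}^{n_1}F_{s+t}v_t=(A_1^\top)^s\Big(\sum_{t=0}^{n_1}a_t(A_1^\top)^t\Big)XA_2^{s+n_1}v=0$$
by the Cayley–Hamilton theorem. Hence $v\in L_{n_1}$. It follows that $M_{n_1+1}=M_{n_1}$, and this space is $\mathbb C^q$ because $(Z,G_0)$ is controllable. Therefore
$$q=\sum_{d=0}^{n_1-1}c_d\le n_1n_2.\tag{6}$$

*Step 3: leading coefficients of null vectors.* Consider a right null vector of (2) of degree $\varepsilon$, with blocks $\sum\xi_tz^t$ and $\sum u_tz^t$. Comparing coefficients in the first block row gives
$$\xi_\varepsilon=0,\qquad \xi_{t-1}-Z\xi_t+Gu_t=0\quad(0\le t\le\varepsilon),$$
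where $\xi_{-1}=0$. Multiplying the $t$th equation by $Z^t$ and summing gives $\sum_tZ^tG_0B_2u_t=0$. Thus $B_2u_\varepsilon\in L_\varepsilon$.

Apply this to the $m_2-\rho$ null vectors supplied by Lemma 3. Their leading coefficients are independent and have zero first block. This gives independent vectors $\hat u_j\in\mathbb C^{m_2}$ with $B_2\hat u_j\in L_{\varepsilon_j}$.

*Step 4: counting.* By Steps 1 and 3 and Definition 2,
$$\#\{j:\varepsilon_j\le d\}\le\dim\{u:B_2u\in L_d\}\le m_2-\theta_2c_d.$$
The last inequality is trivial when $c_d=0$. There are $m_2-\rho$ right minimal indices, so $\#\{j:\varepsilon_j>d\}\ge\theta_2c_d-\rho$. Summing and using (6),
$$\sum_j\varepsilon_j\ge\sum_{d=0}^{n_1-1}\#\{j:\varepsilon_j>d\}\ge\theta_2q-\rho n_1.$$

Finally, $F_t^\top=(A_2^\top)^tX^\top A_1^t$ has the controllable and observable realization $G_0^\top(Z^\top)^tH_0^\top$, and the associated pencil is $P^\top$. The same argument, with the factors exchanged, bounds $\sum\eta_j$. ∎

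**Theorem 1.** *For any two factor networks,*
$$\nu\le n_1+n_2+(1-\theta_1-\theta_2)_+\,n_1n_2.\tag{7}$$

**Proof:** One may assume that $\nu\ge1$.

Case 1: $A_1$ and $A_2$ are nonsingular. Since $R_{\nu-1}\ne R_\nu$, some linear functional vanishes on $R_{\nu-1}$ but not on $R_\nu$. Write it as $x\otimes y\mapsto x^\top Xy$. Its values on the columns of $A^tB$ are the entries of $B_1^\top F_tB_2$. This matrix is therefore zero for $t<\nu-1$ and nonzero for $t=\nu-1$.

By (4), $Y=O(z^{-\nu})$ and $\rho\ge1$. Lemmas 4 and 5 give
$$\rho\nu\le q-(\theta_2q-\rho n_1)-(\theta_1q-\rho n_2),$$
that is,
$$\nu\le n_1+n_2+(1-\theta_1-\theta_2)\,q/\rho.$$
As $0<q/\rho\le n_1n_2$, inequality (7) follows.

Case 2: some $A_i$ is singular. In suitable coordinates, each $A_i$ is the direct sum of a nilpotent matrix and a nonsingular matrix $A_i'$ of size $n_i'$. Let $B_i'$ be the corresponding block of $B_i$, and put $s=\max_i(n_i-n_i')$. If some $n_i'$ is zero, then $A^s=0$ and $\nu\le s\le n_1+n_2$.

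Otherwise, $A$ is the direct sum of $A'=A_1'\otimes A_2'$ and a matrix whose $s$th power vanishes. Put $B'=B_1'\otimes B_2'$ and $\nu'=\nu(A',B')$. Applying $(A')^s$ to
$$\operatorname{im}(A')^{\nu'}B'\subseteq\sum_{t<\nu'}\operatorname{im}(A')^tB'$$
shows that $\operatorname{im}A^{s+\nu'}B\subseteq R_{s+\nu'}$. Hence $\nu\le s+\nu'$.

Each $(A_i',B_i')$ is a quotient of $(A_i,B_i)$, so its density is at least $\theta_i$. Case 1 applied to $\nu'$, together with $s+n_1'+n_2'\le n_1+n_2$, now yields (7). ∎

Lemma 1 turns Theorem 1 into a statement about the factor indices alone.

**Corollary 1.** *If both factors are controllable, then*
$$\nu\le n_1+n_2+\Big(1-\frac1{\nu_1}-\frac1{\nu_2}\Big)_+n_1n_2.$$

**Remark 1.** Suppose that $\theta_1+\theta_2\ge1$, as happens for controllable factors of index 2. Whenever the criterion of [4] is met, the discrete-time version of (3) then reaches every state of its $n_1n_2$ nodes within $n_1+n_2$ steps. Equivalently, the first $n_1+n_2$ blocks of the Kalman matrix decide controllability.

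### 4.2 Both factor networks are directed cycles

The extremal networks are driven along arithmetic progressions, the classical extremal sets for sumset inequalities.

**Theorem 2.** *Let $n_1,n_2$ be coprime and $1\le m_i\le n_i$. Drive the directed cycles of lengths $n_1$ and $n_2$ at*
$$S_1=\{an_2\bmod n_1:0\le a<m_1\},\qquad S_2=\{bn_1\bmod n_2:0\le b<m_2\}.$$
*Then $\theta_i=m_i/n_i$, the composite network is controllable, and*
$$\nu\ge n_1+n_2+(1-\theta_1-\theta_2)\,n_1n_2.\tag{8}$$
*In particular, equality holds in (7) whenever $m_1/n_1+m_2/n_2\le1$.*

**Proof:** Coprimality gives $|S_i|=m_i$, so $\theta_i=m_i/n_i$ by Lemma 2. The map $t\mapsto(t\bmod n_1,\ t\bmod n_2)$ identifies the composite network with the directed cycle of length $n_1n_2$. Its driven nodes are the residues of $an_2+bn_1$, so it is controllable.

These integers all lie between $0$ and $t^*=(m_1-1)n_2+(m_2-1)n_1$. The right side of (8) equals $n_1n_2-t^*$. If it is positive, it is the gap from $t^*$ to $0$, and Lemma 2 gives (8). Otherwise (8) is trivial. ∎

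**Example 1.** Take cycles of lengths 29 and 32, driven at $\{0,3,\dots,27\}$ and $\{0,-3,\dots,-30\}$. Each factor is controlled in three steps. The composite network has 928 nodes, of which 110 are driven. Nevertheless, its index is
$$29+32+\Big(1-\frac{10}{29}-\frac{11}{32}\Big)\cdot 928=350.$$

### 4.3 Both factor networks have bounded indices

Corollary 1 is linear for factor indices $(2,2)$. The next construction shows that this behavior already ends at $(2,3)$, even for undirected networks.

**Theorem 3.** *For every $p\ge1$, there are undirected weighted networks with $n_1=n_2=6p$, $\nu_1\le2$ and $\nu_2\le3$ whose Kronecker product is controllable and has $\nu\ge p^2$.*

**Proof:** Let $D=\operatorname{diag}(2^l)_{l=0}^5$ and $f_a=D^a\mathbf 1$ for $a\in\mathbb Z$. Any six of the vectors $f_a$ are independent, by the Vandermonde determinant.

Choose a real $w\ne0$ orthogonal to $f_0,f_3,f_6,f_9,f_{12}$. These five vectors restrict to a nonsingular Vandermonde matrix on any five coordinates, so no entry of $w$ is zero.

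Put $\Lambda_1=\operatorname{diag}(3^i)_{i=1}^p$ and $\Lambda_2=\operatorname{diag}(5^j)_{j=1}^p$, and define
$$A_1=D\otimes\Lambda_1,\qquad A_2=D^{-1}\otimes\Lambda_2.$$
Let $B_1$ and $B_2$ have the real column spaces
$$\mathcal B_1=\operatorname{span}\{f_0,f_3,f_6\}\otimes\mathbb R^p+\operatorname{span}\{f_9\otimes\mathbf 1\},$$
$$\mathcal B_2=\operatorname{span}\{w,D^3w\}\otimes\mathbb R^p+\operatorname{span}\{D^6w\otimes\mathbf 1\}.$$

*Factor indices.* The space $\mathcal B_1+A_1\mathcal B_1$ contains $f_a\otimes\mathbb R^p$ for $a=0,1,3,4,6,7$, so it is the whole space. The space $\mathcal B_2+A_2\mathcal B_2+A_2^2\mathcal B_2$ contains $D^aw\otimes\mathbb R^p$ for $a=-2,\dots,3$. Since $D^aw=\operatorname{diag}(w)f_a$, it is also the whole space.

*Controllability.* The matrix $A$ is diagonal. A left eigenvector for the eigenvalue $2^\delta3^i5^j$ has the form
$$\sum_lc_l\,(e_l\otimes e_i\otimes e_{l-\delta}\otimes e_j)^\top,$$
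where $l$ and $l-\delta$ lie in $\{0,\dots,5\}$. For $0\le a\le3$ and $0\le b\le2$, the vector $(f_{3a}\otimes\mathbf 1)\otimes(D^{3b}w\otimes\mathbf 1)$ belongs to $\operatorname{im}B$. On it, the eigenvector takes the value
$$8^{-\delta b}\sum_lc_lw_{l-\delta}\,8^{l(a+b)}.$$
The sum $a+b$ runs through $0,\dots,5$. If all these values vanish, the Vandermonde determinant gives $c_lw_{l-\delta}=0$, and so $c_l=0$, for every $l$. Hence the PBH test is satisfied.

*Composite index.* Define a linear map $\pi$ onto $\mathbb C^{p^2}$ by
$$\pi\big((x\otimes y)\otimes(x'\otimes y')\big)=(x^\top x')\,y\otimes y'.$$
Then $\pi A=(\Lambda_1\otimes\Lambda_2)\pi$. Moreover, $f_{3a}^\top D^{3b}w=w^\top f_{3(a+b)}$ vanishes for $a+b\le4$. Thus $\pi(\operatorname{im}B)\subseteq\operatorname{span}\{\mathbf 1\otimes\mathbf 1\}$, and $\dim\pi(R_T)\le T$ for every $T$. Since $\pi(R_\nu)=\mathbb C^{p^2}$, one has $\nu\ge p^2$.

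Finally, apply to each factor an orthogonal change of coordinates that carries $\mathcal B_i$ to a coordinate subspace. The matrices $A_i$ remain symmetric, the inputs can be taken to act on single nodes, and no index changes. ∎

Let $h(n;\kappa_1,\kappa_2)$ be the largest index of a controllable network (3) with $n_1,n_2\le n$, $\nu_1\le\kappa_1$ and $\nu_2\le\kappa_2$.

**Corollary 2.** *For $n\ge6$, the following statements hold:*

1. $n-2\le h(n;2,2)\le2n$;
2. $\lfloor n/6\rfloor^2\le h(n;2,3)\le n^2/6+2n$;
3. $h(n;\kappa,\kappa)=(1-2/\kappa)n^2+O(n)$ *for each fixed $\kappa\ge3$.*

*Hence, for fixed $\kappa_1,\kappa_2\ge2$, the worst case is linear in $n$ when $\kappa_1=\kappa_2=2$ and quadratic otherwise.*

**Proof:** The upper bounds follow from Corollary 1. The lower bound in part 2 is Theorem 3.

For the other lower bounds, let $\kappa,m\ge2$ and apply Theorem 2 with
$$n_1=\kappa m-1,\quad n_2=n_1+\kappa,\quad m_1=m,\quad m_2=m+1.$$
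The lengths are coprime because $\gcd(n_1,\kappa)=1$. The driven sets are $\{0,\kappa,\dots,(m-1)\kappa\}$ and $\{0,-\kappa,\dots,-m\kappa\}$. All their gaps equal $\kappa$ or $\kappa-1$, so $\nu_1,\nu_2\le\kappa$. Since $m_i=(n_i+1)/\kappa$, inequality (8) becomes
$$\nu\ge\Big(1-\frac2\kappa\Big)n_1n_2+\Big(1-\frac1\kappa\Big)(n_1+n_2).$$
Take the largest $m$ with $n_2\le n$. For $\kappa=2$, this gives $\nu\ge n_2-1\ge n-2$. For fixed $\kappa\ge3$ and large $n$, both lengths are at least $n-2\kappa$, which gives part 3. ∎

## 5 Controllability Index of Networks with More Factors

### 5.1 Problem Statement

The criterion of [4] extends to more factors by composing them one at a time. Consider therefore
$$A=A_1\otimes\dots\otimes A_k,\qquad B=B_1\otimes\dots\otimes B_k,$$
and put $N=n_1\cdots n_k$ and $N_i=N/n_i$. The natural extension of (7) is
$$\nu\le\sum_{i=1}^kN_i+\Big(1-\sum_{i=1}^k\theta_i\Big)_+N.\tag{9}$$
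In contrast to the case of two factors, (9) requires an additional assumption.

### 5.2 A Counterexample

Let $k\ge3$, and let $p_1,\dots,p_k$ be pairwise coprime. Take directed cycles of lengths $n_i=3p_i$, driven at
$$S_1=\{0\}\cup\{t:t\equiv1\bmod3\},\qquad S_2=\{0\}\cup\{t:t\equiv2\bmod3\},$$
$$S_i=\{0\}\cup\{t:t\not\equiv0\bmod3\}\quad(i\ge3).$$
By Lemma 2, $\sum\theta_i>1$. The composite network is a disjoint union of directed cycles of length $3p_1\cdots p_k=N/3^{k-1}$.

The network is controllable. Indeed, given a node $(x_1,\dots,x_k)$, choose $s\in\{0,1,2\}$ with $x_1+s\not\equiv2$ and $x_2+s\not\equiv1$ modulo 3. Each $S_i$ then contains an element congruent to $x_i+s$ modulo 3. By the Chinese remainder theorem, further moves of three steps reach every tuple with these residues. So every cycle contains a driven node.

Now consider the cycle formed by the nodes $(t,\dots,t)$. The set $S_2$ excludes $t\equiv1$, and $S_1$ excludes $t\equiv2$ modulo 3. A multiple of 3 is driven only if it vanishes modulo every $n_i$. This cycle has exactly one driven node, and hence
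$$\nu=N/3^{k-1}.$$
This contradicts (9) as soon as $\sum_i1/n_i<3^{1-k}$. For lengths 30, 33 and 39, the index is 4290, while the right side of (9) is 3447.

### 5.3 A Bound for Distinct Eigenvalues

The counterexample has repeated eigenvalues. When these are excluded, (9) can be derived from the linear Kneser theorem of Mirandola and Zémor.

Let $\Gamma$ be a finite set. For subspaces $C,C'\subseteq\mathbb C^\Gamma$, let $CC'$ be the span of their coordinatewise products, and let $\operatorname{St}(C)=\{x:xC\subseteq C\}$ be the stabilizer of $C$.

**Lemma 6** ([10, Lemma 2.7 and Theorem 3.3]). *The algebra $\operatorname{St}(C)$ is spanned by the indicator vectors of the blocks of a partition of $\Gamma$. If $C$ and $C'$ are nonzero, then*
$$\dim CC'\ge\dim C+\dim C'-\dim\operatorname{St}(CC').$$

In particular, $C$ is the direct sum of its restrictions to these blocks, and each restriction has a one-dimensional stabilizer.

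**Theorem 4.** *If the $k$-factor network is controllable and $A$ has $N$ distinct eigenvalues, then (9) holds. Equality is attained for all pairwise coprime $n_i$ and all densities $\theta_i=m_i/n_i$ with integers $m_i\ge1$ and $\sum\theta_i\le1$.*

**Proof:** Each $A_i$ has distinct eigenvalues and may be taken to be diagonal. Index the coordinates by $\Gamma=\prod_i\{1,\dots,n_i\}$. Let $\lambda\in\mathbb C^\Gamma$ list the eigenvalues of $A$, and put
$$Q_a=\operatorname{span}\{\mathbf 1,\lambda,\dots,\lambda^{a-1}\}.$$
Let $C_i\subseteq\mathbb C^\Gamma$ be $\operatorname{im}B_i$, viewed as a space of functions of the $i$th coordinate. By the PBH test, there is no point at which all of $C_i$ vanishes.

Put $g=\lfloor(1-\sum\theta_i)_+N\rfloor$ and $T=\sum N_i+g$. Since $Q_aQ_b=Q_{a+b-1}$,
$$R_T=C_1\cdots C_kQ_T=(C_1Q_{N_1})\cdots(C_kQ_{N_k})\,Q_{g+k}.\tag{10}$$
Let $\Gamma'$ be a block of $\operatorname{St}(R_T)$, with $q$ points. It suffices to show that $R_T$ restricts onto $\mathbb C^{\Gamma'}$. If $q\le g+k$, then $Q_{g+k}$ does so by interpolation, and hence so does $R_T$. Assume that $q>g+k$.

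Fix $i$, and let $q_j\le N_i$ be the number of points of $\Gamma'$ with $i$th coordinate $j$. Select a maximal independent set $J$ of rows of $B_i$ greedily, in order of decreasing $q_j$. For each $d\ge0$, the selected rows with $q_j>d$ span all rows with $q_j>d$. By (1),
$$\#\{j\in J:q_j>d\}\ge\theta_i\,\#\{j:q_j>d\}.$$
Summing over $d$ gives $\sum_{j\in J}q_j\ge\theta_iq$.

Functions in $C_i$ take arbitrary values at the indices in $J$, and $Q_{N_i}$ interpolates on each set of points with a fixed $i$th coordinate. Hence $C_iQ_{N_i}$ takes arbitrary values at the points of $\Gamma'$ whose $i$th coordinate lies in $J$. Its restriction to $\Gamma'$ thus has dimension at least $\theta_iq$.

On $\Gamma'$, the stabilizer of each partial product in (10) lies in that of the whole product, so it is one-dimensional. Applying Lemma 6 $k$ times gives
$$\dim R_T|_{\Gamma'}\ge q\sum_i\theta_i+(g+k)-k>q-1.$$
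The dimension is therefore $q$, which proves (9).

For equality, drive the cycle of length $n_i$ at $\{aN_i\bmod n_i:0\le a<m_i\}$. The product is a single cycle of length $N$, so its eigenvalues are distinct. Its driven nodes $\sum a_iN_i$ lie between $0$ and $\sum(m_i-1)N_i$. The remaining gap equals the right side of (9). ∎

## 6 Conclusions

The index of a Kronecker product of two arbitrary networks has been bounded by the sizes and input densities of the factors. The bound is attained for coprime sizes when the driven fractions sum to at most one. Two controllable factors of index 2 give at most a linear index, while indices 2 and 3 already allow a quadratic one. For more factors, the corresponding bound holds for controllable products with distinct eigenvalues and fails in general.

The exact worst case for $\theta_1+\theta_2>1$ has not been determined here. The leading constants of $h(n;2,2)$, and of $h(n;\kappa_1,\kappa_2)$ for distinct $\kappa_1,\kappa_2\ge2$, also remain open.

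## References

[1] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[2] T. I. Seidman, How violent are fast controls?, *Mathematics of Control, Signals, and Systems* 1 (1988), 89–95.

[3] A. Chapman and M. Mesbahi, Kronecker product of networked systems and their approximates, *Proc. 21st International Symposium on Mathematical Theory of Networks and Systems*, 2014.

[4] Y. Hao, Q. Wang, Z. Duan and G. Chen, Controllability of Kronecker product networks, *Automatica* 110 (2019), 108597. arXiv:1906.11551.

[5] M. Doostmohammadian and U. A. Khan, Minimal sufficient conditions for structural observability/controllability of composite networks via Kronecker product, arXiv:1912.03470.

[6] C. Chen, A. Surana, A. Bloch and I. Rajapakse, Multilinear control systems theory, arXiv:1905.08783.

[7] M. Anđelić, M. Brunetti and Z. Stanić, Laplacian controllability for graphs obtained by some standard products, *Graphs and Combinatorics* 36 (2020).

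[8] C.-T. Chen, *Linear System Theory and Design*, 3rd ed., Oxford University Press, 1999.

[9] N. J. Fine and H. S. Wilf, Uniqueness theorems for periodic functions, *Proceedings of the American Mathematical Society* 16 (1965), 109–114.

[10] D. Mirandola and G. Zémor, Critical pairs for the Product Singleton Bound, *IEEE Transactions on Information Theory* 61 (2015). arXiv:1501.06419.

[11] V. Beck and C. Lecouvey, Additive combinatorics methods in associative algebras, arXiv:1504.02287.

[12] F. R. Gantmacher, *The Theory of Matrices*, Vol. 2, Chelsea, 1959.

[13] G. Verghese, P. Van Dooren and T. Kailath, Properties of the system matrix of a generalized state-space system, *International Journal of Control* 30 (1979), 235–243.
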